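\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\Take}{\textsc{Take}}
\newcommand{\Transfer}{\textsc{Transfer}}

\title{Dynamic Fair Division with Compensation:\\ Tight Bounds for One Recall and Constant Envy with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fairly a heterogeneous divisible resource can be shared among $n$ players with additive valuations who arrive one at a time, when each arrival may take resource away from only $\tau$ earlier players. Li, Li and Li proved that the envy ratio for $\tau=1$ is $\Omega(n/\log n)$ if bundles can only shrink. We determine how far this can be improved when players may be \emph{compensated} with other parts of the resource. Algorithms are deterministic, learn each valuation in full on arrival, and may leave resource unallocated.

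For $\tau=1$, every $\xi$-envy-free algorithm that gives all players positive value has $\xi=\Omega(\sqrt n)$, and $\xi\sigma=\Omega(n)$ if it is also $\sigma$-proportional. Both lower bounds hold for piecewise uniform valuations, and an algorithm that knows $n$ matches them for every $\sigma$ above an absolute constant. For $\tau=2$ the dependence on $n$ disappears: one algorithm is both $37$-envy-free and $37$-proportional. With departures the ratios become $74$, if each departure may change nine bundles. For large $\tau$ and no departures, both ratios can be made $1+O(\log\tau/\tau)$, which nearly matches the $1+\Omega(1/\tau)$ proportionality bound known for a homogeneous resource.
\end{abstract}

\section{Introduction}

The problem of dividing a resource among players with different preferences goes back to Steinhaus \cite{steinhaus}. Its two standard goals are \emph{proportionality}, under which each of $n$ players gets a $1/n$ share by his own measure, and \emph{envy-freeness}, under which nobody prefers another player's bundle. Both can be met when all players are present from the start \cite{dubins}.

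When players arrive over time, as jobs do on a server, each newcomer may need resource that is already in use. Friedman, Psomas and Vardi \cite{fpv15} proposed to limit the number of earlier players who are disturbed by an arrival. For a homogeneous resource they showed that one such player is enough for a constant approximation.

Li, Li and Li \cite{lll} carried this question over to heterogeneous valuations. With one recall per arrival, they gave an $O(\log n)$-proportional algorithm, an $O(n)$-envy-free algorithm, and an $\Omega(n/\log n)$ lower bound on the envy ratio. They remarked that the lower bound persists for any constant number of recalls if the algorithm is \emph{non-wasteful}, meaning that no player holds resource worthless to him. They asked whether two or more recalls help without that assumption.

The formal model of \cite{lll} contains a second restriction: a bundle can only shrink after it is assigned. On a homogeneous resource there is no reason to trade one part for another. On a heterogeneous resource there is. If a new job needs the time slots of an old one, a scheduler would naturally offer the old job other slots, and this disturbs no additional job. The lower bound of \cite{lll} wears down the bundle of the first player, who values the entire resource, so it breaks down once he can be compensated. We ask how much unfairness is caused by the limit on recalls alone.

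\paragraph{Our Models and Results.}
A \emph{$\tau$-recall} algorithm takes resource from at most $\tau$ earlier players per arrival, and may give resource to anyone. A \emph{$\tau$-disruption} algorithm is more restricted: it changes at most $\tau$ earlier bundles per arrival. Algorithms are deterministic and may leave resource unallocated. Valuations are additive, have densities, and are revealed in full on arrival.

Our first result is the exact trade-off, up to constant factors, for one recall. For every $\sigma$ above an absolute constant, the best envy ratio of a $\sigma$-proportional algorithm that knows $n$ is
\[
\Theta\big(\max\{\sqrt n,\ n/\sigma\}\big).
\]
The upper bound (Theorem~\ref{thm:one}) uses a $1$-disruption algorithm. The lower bound (Theorem~\ref{thm:low}) holds for all $1$-recall algorithms, even on piecewise uniform valuations. Thus compensation brings the envy ratio down to $\Theta(\sqrt n)$, but only at the expense of proportionality. An algorithm that keeps the $O(\log n)$-proportionality of \cite{lll} still has envy ratio $\Omega(n/\log n)$.

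Our second result is that one more recall removes all dependence on $n$. We give a $2$-disruption algorithm that is $37$-envy-free and $37$-proportional (Theorem~\ref{thm:two}). It can be made non-wasteful, so the remark of \cite{lll} on constantly many recalls depends on bundles only shrinking. This answers their question for algorithms with compensation; we make no claim about its shrink-only version. With nine disruptions per departure, the algorithm keeps both ratios at most $74$ with respect to the players currently present (Theorem~\ref{thm:dep}). The benchmark in \cite{lll} also counts players who have left.

Finally, for $\tau\ge10$ and arrivals only, we give a $\tau$-recall algorithm that allocates the whole resource and has both ratios $1+O(\log\tau/\tau)$ (Theorem~\ref{thm:many}). The proportionality ratio is $1+\Omega(1/\tau)$ even on a homogeneous resource \cite{fpv15}, so heterogeneity increases the excess over $1$ by a factor of at most $O(\log\tau)$.

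\paragraph{Additional Related Work.}
Fink's protocol \cite{fink} keeps a division exactly proportional as players arrive, but takes resource from everybody. Irrevocable allocations to arriving players are studied in \cite{walsh,kash}. The homogeneous model of \cite{fpv15} is developed in \cite{fpv17,vpf}, and Im et al.\ \cite{im} treat weighted players, counting disruptions as we do. Segal-Halevi \cite{segal} redivides a heterogeneous resource while limiting the value that its owners lose. Reallocation when indivisible items arrive is studied in \cite{yang,huang}.

We borrow several ideas. Letting the newcomer choose among offers from the existing pieces, and building adversarial valuations from current bundles, both come from \cite{lll}. Lemma~\ref{lem:price} is a scalar form of the barrier method of Batson, Spielman and Srivastava \cite{bss}. The walks in Algorithms~\ref{alg:two} and~\ref{alg:many}, which update counters along a path and do real work only at its end, resemble Brodal's strategy for the Dietz--Raman pebble game \cite{brodal}.

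\section{Preliminaries}

\paragraph{Fair Division Problem.}
The resource is $[0,1]$. All sets are measurable, and $|X|$ is the length of $X$. The valuation $v_i$ of player $i$ is a probability measure with a density. It is \emph{piecewise uniform}, or \emph{uniform on $I$}, if $v_i(X)=|X\cap I|/|I|$ for a set $I$ of positive length. An allocation gives the players disjoint \emph{bundles}, and it is \emph{complete} if they cover $[0,1]$. The only outside result our proofs need is the following consequence of Lyapunov's convexity theorem.

\begin{lemma}[see \cite{dubins}]\label{lem:slice}
Given finitely many valuations $v_i$, a set $X$ and $f\in[0,1]$, there is a set $Y\subseteq X$ with $v_i(Y)=f\,v_i(X)$ for all $i$.
\end{lemma}

We call $Y$ an \emph{$f$-slice} of $X$ when the valuations are those of all players who have arrived, including the current newcomer. Later players may value $Y$ arbitrarily.

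\paragraph{Dynamic Fair Division Problem.}
Player $t$ arrives at step $t$, for $t\le n$. Nobody departs, except in Theorem~\ref{thm:dep}. Let $A_j^t$ be the bundle of player $j$ at the end of step $t$; we write $A_j$ for his current bundle. An algorithm is \emph{$\sigma$-proportional}, respectively \emph{$\xi$-envy-free}, if on every instance and for all $i,j\le t\le n$,
\[
v_i(A_i^t)\ge\frac1{\sigma t},\qquad\text{respectively}\qquad v_i(A_i^t)\ge\frac1\xi\, v_i(A_j^t).
\]
It is \emph{positive} if always $v_i(A_i^t)>0$. Positivity follows from $\sigma$-proportionality, and it excludes achieving envy-freeness by allocating nothing.

A player $j<t$ is \emph{recalled} at step $t$ if $A_j^{t-1}\not\subseteq A_j^t$, and \emph{disrupted} if $A_j^{t-1}\ne A_j^t$. A $\tau$-recall algorithm recalls at most $\tau$ players per step, and a $\tau$-disruption algorithm disrupts at most $\tau$. Every $\tau$-disruption algorithm is a $\tau$-recall algorithm. The $\tau$-recallable algorithms of \cite{lll} are the $\tau$-disruption algorithms that also satisfy $A_j^t\subseteq A_j^{t-1}$.

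\paragraph{Remark.}
We count the players affected by a step. We do not bound the running time, the number of queries, or the number of intervals in a bundle. Algorithm~\ref{alg:one} is given $n$, as in \cite{lll}, and the other algorithms do not need it.

\section{Dynamic Fair Division with One Recall}

We begin with the upper bound. With one recall, a player who loses resource can be compensated only from what is unallocated. Our algorithm therefore keeps a reserve for him in the place where his first bundle came from. Many players share a reserve, which is possible because they draw on it rarely.

The algorithm partitions $[0,1]$ into \emph{zones}. A zone keeps its name when a part is cut out of it. Each player \emph{occupies} one zone and holds only a part of it, and all other zones are \emph{vacant} and unallocated. Every zone offers a fraction of itself to the newcomer. The next lemma makes the offers generous overall while limiting what any one zone gives away.

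\begin{lemma}\label{lem:price}
Let $T\ge1$ be an integer, and let $4T$ counters $y_z$ start at $0$. In each of $T$ rounds we announce numbers $a_z\in(0,1]$, and an adversary picks one $z$ and adds $a_z$ to $y_z$. We can ensure that $\sum_z1/a_z\le9T$ in every round and that all counters stay below $2$.
\end{lemma}

\begin{proof}
Let $u_r=1+r/T$ and $\Phi(u)=\sum_z1/(u-y_z)$. We maintain that after $r$ rounds all $y_z<u_r$ and $\Phi(u_r)\le4T$. This holds for $r=0$. For the next round, put $d_z=u_{r+1}-y_z$ and
\[
\Delta=\Phi(u_r)-\Phi(u_{r+1})\ge\frac1T\sum_z\frac1{d_z^2},
\qquad
\frac1{a_z}=1+\frac1{d_z}+\frac1{\Delta d_z^2}.
\]
Then $\sum_z1/a_z\le4T+4T+T$ and $a_z<\min\{1,d_z\}$. The chosen counter stays below $u_{r+1}$, and $\Phi(u_{r+1})$ increases by
\[
\frac1{d_z-a_z}-\frac1{d_z}=\frac1{d_z^2(1/a_z-1/d_z)}\le\Delta .
\]
So the invariant is preserved, and $u_T=2$.
\end{proof}

An \emph{epoch} consists of the steps $T\le t<2T$, where $T$ is a power of two. We start with one zone and create at most two per step, so fewer than $4T$ zones exist during the epoch. In each epoch we run Lemma~\ref{lem:price} afresh, with one counter per zone and the unused counters kept for future zones. The newcomer's choice of zone is the adversary's move.

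Fix a parameter $8\le\lambda\le8\sqrt n$ and let
\[
\theta_t=\min\{\lambda^{-2},(tn)^{-1/2}\},\qquad\text{so that}\qquad\sum_{t\le n}\theta_t\le2.
\]
Algorithm~\ref{alg:one} defines $\cA_1(\lambda)$. Each zone has a \emph{wear}, which is $0$ when the zone is created.

\begin{algorithm}[htbp]
\caption{$1$-Disruption Algorithm $\cA_1(\lambda)$}\label{alg:one}
\begin{algorithmic}[1]
\STATE Start with the single vacant zone $[0,1]$.
\FOR{each arriving player $t$}
\STATE Let $f_Z=\max\{a_Z/\lambda,\lambda\theta_t\}$ for occupied $Z$, and $f_Z=\max\{a_Z/\lambda,\theta_t\}$ for vacant $Z$.
\STATE Let the \emph{source} $S_t$ be a zone maximizing $f_Zv_t(Z)$. Set $g_t=f_{S_t}$ and $m_t=g_tv_t(S_t)$.
\STATE If $S_t$ is occupied, take back its occupant's bundle and add $\lambda\theta_t$ to the wear of $S_t$.
\STATE Cut out a $g_t$-slice of $S_t$ as a new zone occupied by $t$. Give $t$ a $\frac12$-slice of it.
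\IF{$S_t$ is occupied, by player $p$}
\IF{the wear of $S_t$ is at least $1$}
\STATE Player $p$ \emph{moves}: declare $S_t$ vacant, and cut out a $g_p$-slice of the unallocated part of $S_p$ as a new zone occupied by $p$.
\ENDIF
\STATE Give $p$ a $\frac12$-slice of the zone he now occupies.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A move cuts only unallocated resource, so $p$ is the only player disrupted. A vacant zone stays vacant, and no player ever occupies his own source. The \emph{rate} of a cut is the fraction $g_t$ or $g_p$ that it uses. All rates are at most $1/\lambda$.

\begin{lemma}\label{lem:wear}
For every zone $Z$ and all $s\le t$, the product of $1-f$ over the rates $f$ of the cuts from $Z$ in steps $s,\dots,t$ is at least $4^{-6}(s/t)^{4/\lambda}$.
\end{lemma}

\begin{proof}
We bound the sum of the rates, starting with cuts made for newcomers. At most $2+\log_2(t/s)$ epochs meet these steps. By Lemma~\ref{lem:price}, the terms $a_Z/\lambda$ contribute at most $\frac12+\frac2\lambda\log_2(t/s)$. The other term in the offer contributes at most $1+1/\lambda$ while $Z$ is occupied, since it is added to the wear. It contributes at most $\sum_r\theta_r\le2$ while $Z$ is vacant.

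The total wear of all zones is at most $2\lambda$, and each move vacates a different zone of wear at least~$1$. So there are at most $2\lambda$ moves in the whole run, and their rates sum to at most $2$.

The sum of all the rates is thus at most $6+\frac2\lambda\log_2(t/s)$. The lemma follows because $1-f\ge4^{-f}$ for $0\le f\le\frac12$.
\end{proof}

\begin{theorem}\label{thm:one}
For $8\le\lambda\le8\sqrt n$, the $1$-disruption algorithm $\cA_1(\lambda)$, which is given $n$, is $O(\lambda)$-proportional and $O(n/\lambda)$-envy-free. The implied constants are absolute.
\end{theorem}

\begin{proof}
Fix $i\le t$. We first show that
\begin{equation}\label{eq:own}
v_i(A_i^t)\ge4^{-13}(i/t)^{4/\lambda}m_i .
\end{equation}
From step $i$ on, a cut of rate $f$ removes at most an $f$ fraction of a zone's value to $i$. Let $Z$ be the zone that $i$ occupies after step $t$, and let $s$ be the step that created it. If $s=i$, then $Z$ was worth $m_i$ to him when created.

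Otherwise $i$ moved at step $s$. Let $r$, with $i\le r<s$, be the last earlier step at which a newcomer chose $S_i$. At the end of step $r$, either $S_i$ was vacant or its occupant had just received a new $\frac12$-slice. In both cases the unallocated part had at least half of the value of $S_i$ to $i$. Every further cut from $S_i$ through step $s$ is a move, which multiplies the value of that part by $1-f$. By Lemma~\ref{lem:wear}, $Z$ was worth at least $\frac12\cdot4^{-6}(i/s)^{4/\lambda}m_i$ when created.

The bundle $A_i^t$ was assigned as a $\frac12$-slice of $Z$ at one of the steps $s,\dots,t$. Applying Lemma~\ref{lem:wear} to $Z$ gives (\ref{eq:own}).

For proportionality, sum over the zones at the start of step $i$. Lemma~\ref{lem:price} gives
\[
1=\sum_Zv_i(Z)\le m_i\sum_Z\frac1{f_Z}\le9\lambda i\,m_i .
\]
Since $4/\lambda\le1$, inequality (\ref{eq:own}) yields $v_i(A_i^t)\ge4^{-13}/(9\lambda t)$.

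For envy, consider any bundle $A_j^t$. It lies in one zone $Z$ of the partition at the start of step $i$. If $Z$ was occupied then, its value to $i$ was at most $m_i/(\lambda\theta_i)$. If $Z$ was vacant, its value was at most $m_i/\theta_i$. In that case $A_j^t$ lies in a slice cut from $Z$ at step $i$ or later, at rate at most $1/\lambda$. So $v_i(A_j^t)\le m_i/(\lambda\theta_i)$ in both cases, and
\[
\frac{v_i(A_j^t)}{v_i(A_i^t)}\le\frac{4^{13}}\lambda\,(n/i)^{4/\lambda}\max\{\lambda^2,\sqrt{in}\}.
\]
As $4/\lambda\le\frac12$, we have $(n/i)^{4/\lambda}\sqrt{in}\le n$. If $\lambda\le8n^{1/4}$, then $n^{4/\lambda}\lambda^2\le64n$. Otherwise $n^{4/\lambda}\le\exp(\ln n/(2n^{1/4}))\le e^{2/e}$, so $n^{4/\lambda}\lambda^2\le135n$. Hence the ratio is $O(n/\lambda)$.
\end{proof}

Next we show that this trade-off cannot be improved. The adversary traps two players in a small set. They cannot leave it because everything else they value is held by others, and they cannot shrink because they would envy those holders. Later arrivals use up the set, and each forces the one recall onto a trapped player.

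\begin{lemma}\label{lem:trap}
Suppose $s\ge3$ players have been served by a positive $\xi$-envy-free algorithm. For $1\le k\le n-s-2$, an adversary can supply $k+2$ further piecewise uniform players with the following property. If each of these arrivals recalls at most one player, then $k\le2\xi^2$. If in addition the algorithm is $\sigma$-proportional, then $k\le2\xi\sigma(s+k+2)/s$.
\end{lemma}

\begin{proof}
If some arrival recalls two or more players, the adversary completes the instance arbitrarily. So assume that none does. By positivity, there are sets $B_j\subseteq A_j^s$, for $j\le s$, of a common length $b>0$. Players $p=s+1$ and $q=s+2$ are both uniform on $B_1\cup\dots\cup B_s$. Let $W$ be the union of the sets $B_j$ whose holders are recalled in these two steps. Then $|W|\le2b$. Put
\[
x=b\cdot\max\Big\{\frac1\xi,\ \frac{s}{\sigma(s+k+2)}\Big\},
\]
omitting the second term if proportionality is not assumed.

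We construct the players $t=s+3,\dots,s+k+2$ so that each of their arrivals recalls $p$ or $q$. Suppose this has been done through step $t-1$. Every $B_j$ outside $W$ is still held entirely by $j$, and there is at least one such set because $s\ge3$. So everything that $p$ and $q$ hold and value lies in $W$. The fairness guarantees force each of them to hold length at least $x$ there.

Choose $X\subseteq A_p^{t-1}\cap W$ and $Y\subseteq A_q^{t-1}\cap W$, each of length $x$, and let player $t$ be uniform on $X\cup Y$. He must receive positive value, so one of $p,q$ is recalled. The other keeps all of his set $X$ or $Y$. By $\xi$-envy-freeness, $t$ receives length at least $x/\xi$ inside $W$.

None of the last $k$ players is recalled during the construction, so at its end they hold disjoint subsets of $W$, each of length at least $x/\xi$. Therefore $kx/\xi\le2b$, which gives both bounds.
\end{proof}

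\begin{theorem}\label{thm:low}
Let $n\ge6$. If a $1$-recall algorithm for $n$ piecewise uniform players is positive and $\xi$-envy-free, then
\[
\xi\ge\sqrt{(n-5)/2}.
\]
If it is also $\sigma$-proportional, then $\xi\sigma\ge(n-5)/8$.
\end{theorem}

\begin{proof}
Start with $s$ players uniform on $[0,1]$ and apply Lemma~\ref{lem:trap} with $k=n-s-2$. Taking $s=3$ gives the first bound. Taking $s=\lceil n/2\rceil$ gives $(n-5)/2\le k\le4\xi\sigma$.
\end{proof}

Let $C=9\cdot4^{13}$, a constant we have not tried to optimize. For $\sigma\ge8C$, choose $\lambda=\min\{\sigma/C,8\sqrt n\}$ in Theorem~\ref{thm:one}. Together with Theorem~\ref{thm:low}, this shows that the best envy ratio of a $\sigma$-proportional algorithm is $\Theta(\max\{\sqrt n,n/\sigma\})$, for one recall and for one disruption alike.

\paragraph{Remark.}
Lemma~\ref{lem:trap} can be applied repeatedly. Split the arrivals after the third into blocks of $\lfloor2\xi^2\rfloor+3$. Against any positive $\xi$-envy-free algorithm, the adversary can force a step with at least two recalls in every full block. So constant envy requires a second recall on a constant fraction of all arrivals.

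\section{When Two Players Can Be Recalled}

With a second recall, a player who has lost resource can be compensated from the bundle he likes best. Its holder may then need compensation too, and this chain can be long. We follow the chain only in the algorithm's records. Each player on it reserves a replacement before he needs one, and only one bundle changes, at the end of the chain.

The records consist of disjoint sets called \emph{lots}. Player $j$ owns a \emph{home lot} $H_j\subseteq A_j$ and has a counter $c_j\in\{0,1,2\}$. When $c_j\ge1$ he also owns a \emph{spare lot} $R_j$, which may still lie in someone's bundle. The resource outside all lots is the \emph{pool}, and it is unallocated. Initially the pool is $[0,1]$.

Let $k$ be the number of players present, including the newcomer. New lots come from the following procedure.

\begin{quote}
$\Take(j)$: If some lot is worth at least $\frac1{3k}$ to $j$, cut out and return a $\frac15$-slice of a lot that $j$ values most. We say that the owner of that lot is \emph{hit}. Otherwise, cut out and return a $\frac1{3k}$-slice of the pool, and nobody is hit.
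\end{quote}

This procedure changes the lots but no bundle. A player may hit himself. Algorithm~\ref{alg:two} defines $\cA_2$.

\begin{algorithm}[htbp]
\caption{$2$-Disruption Algorithm $\cA_2$: Arrival of Player $t$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Set $H_t=\Take(t)$ and remove it from the bundle containing it, if any. Set $A_t=H_t$, $c_t=0$.
\WHILE{the latest call to $\Take$ hit a player $j$}
\IF{$c_j=0$}
\STATE Set $c_j=1$ and $R_j=\Take(j)$.
\ELSIF{$c_j=1$}
\STATE Set $c_j=2$. If $R_j$ lies in a bundle $A_h$, set $A_h=H_h$. Stop.
\ELSE
\STATE Set $c_j=0$. Return $H_j$ to the pool, make $R_j$ the new $H_j$, and set $A_j=H_j$. Stop.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For any number of arriving players, $\cA_2$ is a $2$-disruption algorithm that is $37$-envy-free and $37$-proportional.
\end{theorem}

\begin{proof}
Every iteration that does not stop raises a counter from $0$ to $1$, so the loop terminates. The first line changes at most one earlier bundle, and the loop changes at most one more. We claim that the following hold at the end of every step.
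\begin{enumerate}
\item[(a)] Each spare lot $R_j$ is either inside one bundle or entirely unallocated. It is unallocated if $c_j=2$.
\item[(b)] Each bundle $A_h$ is the union of $H_h$ and at most $c_h$ spare lots.
\end{enumerate}
For (a), a spare lot is cut from a single lot or from the pool, and $R_j$ is released when $c_j$ becomes $2$. Unallocated resource enters a bundle only as a new home lot. In particular, the last case of the loop takes nothing from another player.

For (b), a new spare lot can appear inside $A_h$ in two ways. If it is cut from $H_h$, then $h$ is hit, so either $c_h$ increases or $A_h$ is reset to a home lot. If it is cut from a spare lot $R_j\subseteq A_h$, then $c_j=1$ by (a), and the hit on $j$ resets $A_h$ to $H_h$.

Now fix a player $i$ and define
\[
\mu_i=\max\Big\{\frac1{3k},\ \max_{\text{lots }X}v_i(X)\Big\}.
\]
After $i$ arrives, $\mu_i$ never increases. Indeed, $k$ only grows, and every new lot is either a subset of an existing lot or a $\frac1{3k}$-slice of the pool.

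A call $\Take(i)$ returns value at least $\mu_i/5$, with $\mu_i$ measured just before the call. This is immediate if it cuts a lot. Otherwise $\mu_i=\frac1{3k}$, and the at most $2k$ lots are together worth at most $\frac23$. The pool is then worth at least $\frac13$, and the slice at least $\frac1{9k}$.

Every later cut from this lot hits $i$ and advances his counter. So the lot is cut at most twice as a spare lot. It survives at most two cuts as a home lot, since the third hit discards it. Each cut preserves $\frac45$ of its value to $i$. Hence, at the end of every step,
\begin{equation}\label{eq:home}
v_i(A_i)\ge v_i(H_i)\ge\frac15\Big(\frac45\Big)^4\mu_i>\frac3{37}\,\mu_i .
\end{equation}
By (b), every bundle is worth at most $3\mu_i$ to $i$. Also $3\mu_i\ge1/k$. Both guarantees follow.
\end{proof}

We now allow departures. An \emph{event} is an arrival or a departure. After each event, envy is measured among the $k$ players present, and $\sigma$-proportionality requires value at least $1/(\sigma k)$. As $k$ falls, the remaining bundles may have to grow, so we renew them in rotation.

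To \emph{delete} player $j$, first set $A_h=H_h$ if $R_j$ lies in another player's bundle $A_h$. Then take back $A_j$ and return the lots of $j$ to the pool. Keep the players in a queue, with newcomers joining at the back. When a player departs, delete him and remove him from the queue. Then \emph{renew} the first two players in the queue, or all players if fewer remain. To renew a player, delete him, run Algorithm~\ref{alg:two} for him, and send him to the back. Throughout an event, $k$ is the number of players present after it.

\begin{theorem}\label{thm:dep}
On any sequence of arrivals and departures, this extension of $\cA_2$ is $74$-envy-free and $74$-proportional with respect to the players present. It disrupts at most two earlier players per arrival and at most nine remaining players per departure.
\end{theorem}

\begin{proof}
Deletion preserves (a) and (b), and changes at most one other player's bundle. A renewal thus changes at most four bundles, and a departure at most $1+2\cdot4=9$.

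Consider player $i$ after some event. His home lot came from a call $\Take(i)$. Let $k'$ and $\mu'$ be the values of $k$ and $\mu_i$ just before that call. As in (\ref{eq:home}), we have $v_i(A_i)\ge\frac3{37}\mu'$.

Player $i$ has not been renewed since the call. At the end of the event containing it, at most $k'-1$ players were ahead of him in the queue. Each later departure reduced this number by at least two, so at least $k'/2$ players have been present ever since. Every later slice of the pool was therefore worth at most $\frac2{3k'}\le2\mu'$ to him, and all other new lots were subsets of existing lots. So now $\mu_i\le2\mu'$, and both ratios are at most twice those of Theorem~\ref{thm:two}.
\end{proof}

\paragraph{Remark.}
To make any of our algorithms non-wasteful, run it in the records and give each player only the part of his bundle where his density is positive. This preserves his value, increases no envy, and causes no additional recall or disruption.

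\section{When Many Players Can Be Recalled}

We return to arrivals only and bring both ratios close to $1$. The newcomer now takes almost all of a bundle. Its holder replaces the loss by taking a slightly smaller amount from someone else, and so on. Once the amount is tiny, further compensation is recorded as claims, which are paid in batches.

Fix an integer $L\ge3$, and let
\[
\rho=1-1/L,\qquad D=\lceil2L\ln L\rceil,\qquad\delta=\rho^D\le L^{-2}.
\]
Each player $h$ has a \emph{weight} $w_h$. The \emph{quality} of his bundle for player $i$ is $q_i(h)=v_i(A_h)/w_h$, and we put $Q_i=\max_hq_i(h)$. The newcomer is omitted from such maxima while his weight is $0$. There is one basic operation, defined for $0<x<w_h$.

\begin{quote}
$\Transfer(h,j,x)$: Move an $(x/w_h)$-slice of $A_h$ to $A_j$. Subtract $x$ from $w_h$ and add $x/\rho$ to $w_j$.
\end{quote}

We allow $h=j$, in which case only the weight changes. For every present player $i$, a transfer replaces $q_i(j)$ by a weighted average of $q_i(j)$ and $\rho\,q_i(h)$, and leaves all other qualities unchanged. Hence $Q_i$ never increases.

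A \emph{claim} of $j$ on $h$ is a postponed call $\Transfer(h,j,\delta)$, and to \emph{pay} it is to execute that call. Algorithm~\ref{alg:many} defines $\cA_3(L)$.

\begin{algorithm}[htbp]
\caption{$(D+L)$-Recall Algorithm $\cA_3(L)$}\label{alg:many}
\begin{algorithmic}[1]
\STATE For the first player, set $A_1=[0,1]$, $w_1=1$, $c_1=0$.
\FOR{each arriving player $t>1$}
\STATE Set $A_t=\emptyset$, $w_t=c_t=0$ and $j=t$.
\FOR{rounds $r=1,\dots,D$}
\STATE Choose $h\ne j$ maximizing $q_j(h)$, and pay all pending claims on $h$.
\STATE Call $\Transfer(h,j,\rho^r)$, and set $j=h$.
\ENDFOR
\STATE Increase $c_j$ by $1$.
\WHILE{$c_j<L$}
\STATE Choose $h$ with $q_j(h)=Q_j$ and record a claim of $j$ on $h$. If $h=j$, pay it at once.
\STATE Set $j=h$ and increase $c_j$ by $1$.
\ENDWHILE
\STATE \emph{Settle} $j$: pay all pending claims on $j$ and of $j$, and set $c_j=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

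\begin{theorem}\label{thm:many}
For any number of arriving players, $\cA_3(L)$ keeps the allocation complete, recalls at most $L+\lceil2L\ln L\rceil$ players per arrival, and is $\xi$-envy-free and $\xi$-proportional for
\[
\xi=\frac{L(L+1)}{(L-1)(L-2)}.
\]
In particular, for every $\tau\ge10$ some $\tau$-recall algorithm has both ratios $1+O(\log\tau/\tau)$.
\end{theorem}

\begin{proof}
The while loop terminates because each iteration increases a counter, and it moves no resource. The rounds recall at most $D$ players. The settlement recalls only $j$ and the at most $L-1$ players on whom he has claims. No resource is ever discarded.

\emph{Weights.} The player who loses weight $\rho^r$ in round $r<D$ regains it in round $r+1$. Call him \emph{waiting} between these two transfers. The newcomer is also waiting until round $1$ gives him weight $1$. No claim is ever pending on a waiting player.

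Apart from these changes, each increase of $c_j$ corresponds to one loss of $\delta$ from $w_j$, in round $D$ or through a claim. Each of the first $L-1$ increases also corresponds to one claim of $j$, which adds $\delta/\rho$ to $w_j$ when paid. A settlement completes all these transfers. Since $(L-1)\delta/\rho=L\delta$, it restores $w_j=1$. Thus every player who is not waiting satisfies
\begin{equation}\label{eq:weight}
|w_j-1|\le L\delta\le1/L .
\end{equation}
All claims can therefore be paid. During the rounds all counters are at most $L-1$. So the chosen $h$, who is not waiting, has $w_h\ge1-(L-1)\delta>\rho$ after the claims on him are paid. Hence the transfers in the rounds are well defined too.

\emph{Qualities.} We show that after every transfer, each player $i$ of positive weight satisfies
\begin{equation}\label{eq:quality}
q_i(i)\ge(1-2/L)\,Q_i .
\end{equation}
Only a transfer to $i$ can violate this, and there are two kinds.

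First, suppose it is the call $\Transfer(h,i,\rho^r)$ of a round. Let $m=q_i(h)$, the largest quality for $i$ among the other players. Paying the claims on $h$ leaves $q_i(h)=m$ and keeps all these qualities at most $m$. After the transfer, $q_i(i)$ is an average of its previous value and $\rho m$, or equals $\rho m$ in round~$1$. So it is at least $(1-2/L)m$. Since now $Q_i=\max\{q_i(i),m\}$, inequality (\ref{eq:quality}) holds.

Second, suppose it pays a claim of $i$ on $h$. When the claim was recorded, $q_i(h)=Q_i$. While it is pending, $h$ neither waits nor completes a settlement. So the only transfers to $h$ are payments of at most $L-1$ of his own claims. Each brings in weight $\delta/\rho$ and leaves $w_h\ge\rho$, so it multiplies $q_i(h)$ by at least $1-\delta/\rho^2$. As $Q_i$ does not increase, at the time of payment we have
\[
\rho\,q_i(h)\ge\rho\Big(1-\frac{(L-1)\delta}{\rho^2}\Big)Q_i=(\rho-L\delta)\,Q_i\ge(1-2/L)\,Q_i .
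\]
Averaging $q_i(i)$ with this number preserves (\ref{eq:quality}).

\emph{Fairness.} Nobody is waiting at the end of a step. By (\ref{eq:weight}) and (\ref{eq:quality}),
\[
v_i(A_i)\ge(1-1/L)(1-2/L)\,Q_i\qquad\text{and}\qquad v_i(A_h)\le(1+1/L)\,Q_i\quad\text{for all }h.
\]
This is $\xi$-envy-freeness. Since the allocation is complete, summing over $h$ gives $\xi$-proportionality. For the last statement, take the largest $L$ with $L+\lceil2L\ln L\rceil\le\tau$. Then $L\ge3$ and $L=\Omega(\tau/\log\tau)$.
\end{proof}

\paragraph{Remark.}
The $1+\Omega(1/\tau)$ lower bound of \cite{fpv15} is unaffected by compensation, as a short argument shows. Let $2\tau+1$ players be uniform on $[0,1]$. At the last arrival, at least $\tau$ earlier players lose nothing. A $\sigma$-proportional $\tau$-recall algorithm therefore needs
\[
\frac{\tau}{2\tau\sigma}+\frac{\tau+1}{(2\tau+1)\sigma}\le1,\qquad\text{that is,}\qquad\sigma\ge1+\frac1{4\tau+2}.
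\]
For complete allocations, the same bound applies to the envy ratio.

\section{Conclusion and Future Direction}

When players can be compensated, the best envy ratio of a positive deterministic algorithm that knows $n$ is $\Theta(\sqrt n)$ with one recall per arrival and $\Theta(1)$ with two. Envy-freeness and proportionality conflict under one recall, where the product of the two ratios is $\Omega(n)$. Under two recalls both ratios are constant, and they tend to $1$ as the number of recalls grows.

Several questions remain. We do not know the best constants for two recalls, or whether the factor $\log\tau$ in Theorem~\ref{thm:many} is needed. Our algorithms rely on exact slices, and it would be useful to obtain similar guarantees with few value queries or few intervals per bundle. We have also assumed throughout that players report their valuations truthfully.

\end{document}
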